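\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont,cite}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\oprocend}{\unskip\hfill\hbox{$\bullet$}}
\renewenvironment{proof}{\noindent\textbf{Proof:}}{\oprocend\par}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Pro}{\mathcal{P}}
\newcommand{\Sus}{\mathcal{S}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\Edges}{\mathcal{E}}
\newcommand{\States}{\mathcal{X}}
\newcommand{\Cone}{\mathcal{W}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{\huge Near-Optimal Control of Attractive SIS Epidemics with\\ Balanced Costs via Submodular Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
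\maketitle

\begin{abstract}
This paper concerns the protection of nodes against a generalized discrete-time $SIS$ epidemic. Watkins and Pappas showed that a one-step rollout objective for this problem is submodular. We treat the exact infinite-horizon problem. We prove that its Bellman operator preserves nondecreasing submodular functions if and only if the process is \emph{attractive} (monotone in its state) and the protection costs are \emph{balanced} (close to proportional to the transmission probabilities at each node). Under these two conditions, with a nondecreasing submodular infection cost, the controller's objective is submodular at every horizon, finite or infinite. Suppose also that the infection cost is additive, with weights at least one, and that each node's costs, total transmission probabilities and mean infection times are at most $K$. We then give a randomized controller whose expected cost is at most $1+\epsilon$ times the optimum from every initial state. For fixed $K$ and $\epsilon$, it makes each decision in expected time nearly linear in the size of the model. On directed networks, dropping either condition rules out a polynomial-time approximation scheme unless $\mathcal{RP}=\mathcal{NP}$.
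\end{abstract}

\section{Introduction} \label{sec:intro}

Many infections leave no lasting immunity, so the people at risk from them must be protected repeatedly as an outbreak moves through a population. Deciding whom to protect, and when, is a feedback control problem. Much of the literature on epidemic control studies deterministic mean-field models (see, e.g., the survey \cite{Nowzari2016}). For the stochastic process itself, the problem is a Markov decision process with exponentially many states and actions.

Several works obtain guarantees without solving this decision process. It was shown in \cite{Drakopoulos2014,Scaman2016} that curing nodes in a suitable order ends an $SIS$ epidemic quickly when the budget is large enough, and approximation algorithms for such orders were given in \cite{Yi2026}. One-time removals of nodes or edges against a non-recurrent epidemic were studied in \cite{Babay2022}, and approximate dynamic programming for $SIS$ networks in \cite{Peron2018}. The closest work to ours is that of Watkins and Pappas \cite{Watkins2018}, whose model we adopt. They replace the infinite-horizon problem by one step of rollout, in which all susceptible nodes are assumed to be protected from the next step on. Their main theorem states that the resulting objective is submodular, and so can be minimized in polynomial time. It does not address longer horizons, nor the distance between the resulting controller and an optimal one.

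General planning methods do not close this gap directly. Sparse sampling \cite{Kearns2002} avoids enumerating states, but it enumerates actions. Zhang and Jaillet \cite{Zhang2025} and Cetin, Chen and Goldberg \cite{Cetin2025} recently showed that a stochastic gradient method on a scenario tree can be evaluated recursively, computing only the coordinates that are needed. This gives additive guarantees for multistage convex and packing problems. To use their idea here, one first needs an accurate convex relaxation of the epidemic problem. One also needs an error which is small relative to the optimal cost, since an outbreak may occupy a tiny part of the network.

\paragraph*{\textbf{Statement of Contributions}}
\emph{We extend the submodularity theorem of \cite{Watkins2018} from one step of rollout to the exact infinite-horizon problem, for attractive processes with balanced costs.} These two explicit conditions are necessary and sufficient for the Bellman operator to preserve nondecreasing submodular functions (Theorem~\ref{thm:sub}). When they hold, the infection cost is additive, and the per-node parameters are bounded, we compute $(1+\epsilon)$-optimal controls in nearly linear expected time for each fixed $\epsilon$ (Theorem~\ref{thm:alg}). The network is otherwise arbitrary, and the uncontrolled epidemic need not be subcritical. We know of no earlier polynomial-time controller with such a guarantee for this problem. On directed networks, neither condition can be dropped unless $\mathcal{RP}=\mathcal{NP}$ (Theorem~\ref{thm:hard}). Finally, in the full generality of \cite{Watkins2018}, we show that the rollout problem is a single minimum cut (Proposition~\ref{prop:cut}). This answers the question raised there of whether its structure permits a faster exact algorithm.

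Besides the recursion of \cite{Zhang2025,Cetin2025}, we use several classical ideas. These are monotone couplings \cite{Liggett1985}, the propagation of structure through Bellman operators \cite{Koole2007}, partial minimization on lattices \cite{Topkis1978}, threshold rounding \cite{Lovasz1983}, and relative error bounds for value iteration \cite{Lincoln2006}. Cuts over time appear for deterministic spreading in \cite{Anshelevich2009}.

\section{Problem Statement} \label{sec:problem}

Sections \ref{subsec:epidemic} and \ref{subsec:actuation} recall the process and the actuation of \cite{Watkins2018}. Section \ref{subsec:opt} poses the control problem.

\subsection{Epidemic Model} \label{subsec:epidemic}

The network is a simple directed graph with $n$ nodes and a set $\Edges$ of $m$ arcs. An undirected edge is a pair of opposite arcs. The arc $a=(j,i)$ has tail $j$ and head $i$, and $\In(i)$ and $\Out(i)$ are the sets of arcs entering and leaving $i$.

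A state is a vector $x\in\States=\{0,1,\dots,p\}^n$. Compartment $0$ is susceptible. The infected compartments are numbered $1,\dots,p$ in any fixed order, and a newly infected node enters compartment $k_0\geq1$. We write $\Sus(x)$ and $\Inf(x)$ for the sets of susceptible and infected nodes, and $\partial x$ for the set of arcs with an infected tail.

At each step, each arc $a$ \emph{fires} independently with probability $\beta_a\in(0,1]$. An unprotected susceptible node $i$ becomes infected if some arc of $\In(i)\cap\partial x$ fires. Some arc of a set $A$ fires with probability
\[
\rho(A)\triangleq 1-\prod_{a\in A}(1-\beta_a),
\]
and we put $\bar\rho_i=\rho(\In(i))$. An infected node $i$ moves from compartment $k$ to compartment $l$ with probability $M_i(k,l)$, independently of the rest of the process, and reaches compartment $0$ almost surely. We put $\bar M_i(k,l)=\sum_{l'\geq l}M_i(k,l')$. The standard $SIS$ process is the case $p=1$.

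\subsection{Actuation Model} \label{subsec:actuation}

At each step the controller observes $x$ and chooses a set $\Pro\subseteq\Sus(x)$, whose members stay susceptible for that step. A barrier on arc $a$ costs $c_a>0$. Writing $c(A)=\sum_{a\in A}c_a$, and likewise $\beta(A)$, the action costs
\[
\Cost(\Pro|x)\triangleq\sum_{i\in\Pro}c(\In(i)\cap\partial x).
\]

\subsection{Optimal Control Problem} \label{subsec:opt}

Fix an infection cost $q:\States\to[0,\infty)$ with $q(0)=0$, and a discount factor $\gamma\in(0,1]$. The undiscounted case $\gamma=1$ is allowed throughout, and any tradeoff weights are absorbed into $q$ and $c$. The optimal cost from $X(0)=x$ is
\begin{equation} \label{eq:opt}
V^*(x)\triangleq\inf\ \bE\sum_{t=0}^\infty\gamma^t\big[q(X(t))+\Cost(\Pro(t)|X(t))\big],
\end{equation}
where the infimum is over all non-anticipating policies, randomized or not. It is finite, since one may protect every susceptible node at all times.

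Let $X^+$ denote the next state. For $W:\States\to\mathbb R$, define
\begin{align*}
h^W_x(\Pro)&\triangleq\Cost(\Pro|x)+\bE[W(X^+)\mid x,\Pro],\\
(TW)(x)&\triangleq\min_{\Pro\subseteq\Sus(x)}h^W_x(\Pro).
\end{align*}
We call $T$ the Bellman operator. The finite-horizon values are $V_0=0$ and $V_{k+1}=q+T(\gamma V_k)$. Costs are nonnegative and the action sets are finite, so $V_k\uparrow V^*$, $V^*=q+T(\gamma V^*)$, and a policy which always minimizes $h_x^{\gamma V^*}$ is optimal \cite[Ch.~4]{Bertsekas2012}.

The controller of \cite{Watkins2018}, defined on undirected graphs, instead minimizes
\begin{equation} \label{eq:rollout}
\mu\,\Cost(\Pro|x)+(1-\mu)\,Q(\Pro|x),\qquad \mu\in[0,1].
\end{equation}
Here $Q$ is the expected total protection cost from the next step on, if all susceptible nodes are protected from then on.

\emph{We ask when the exact objective $h_x^{\gamma V^*}$ shares the submodularity of \eqref{eq:rollout}, and whether this allows \eqref{eq:opt} to be solved nearly optimally in polynomial time.}

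\section{Optimal Control of Generalized $SIS$} \label{sec:control}

Section \ref{subsec:math} states our two conditions, and Section \ref{subsec:cut} treats the rollout problem. Section \ref{subsec:sub} proves the structural theorem. Section \ref{subsec:alg} constructs the controller, and Section \ref{subsec:hard} shows that it needs both conditions.

\subsection{Mathematical Preliminaries} \label{subsec:math}

We identify sets with their indicator vectors, and write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

\begin{defn}[Submodular Functions]
A real function $f$ on a product of finite chains is \emph{submodular} if $f(y\vee y')+f(y\wedge y')\leq f(y)+f(y')$ for all $y,y'$. We denote by $\Cone$ the cone of nondecreasing submodular functions on $\States$. \oprocend
\end{defn}

The cone $\Cone$ is closed under pointwise limits, and contains every concave nondecreasing function of $|\Inf(x)|$. We use two further standard facts \cite{Topkis1978}.

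\begin{lem}[Closure Properties] \label{lem:closure}
(a) If $W\in\Cone$, and $\Psi$ maps a product of finite chains to $\States$ with $\Psi(y\vee y')=\Psi(y)\vee\Psi(y')$, then $W\circ\Psi$ is nondecreasing and submodular. (b) If $H(x,B)$ is jointly submodular, then $\min_BH(x,B)$ is submodular.
\end{lem}
\begin{proof}
In (a), $\Psi$ is nondecreasing, so $\Psi(y\wedge y')\leq\Psi(y)\wedge\Psi(y')$. Now use the monotonicity and submodularity of $W$. In (b), take minimizers $B,B'$ at $x,x'$, and use $B\vee B'$ at $x\vee x'$ and $B\wedge B'$ at $x\wedge x'$.
\end{proof}

\begin{defn}[Attractive Processes]
The model is \emph{attractive} if, for every node $i$ and every $l\in\{1,\dots,p\}$,
\begin{equation} \label{eq:A}
\bar\rho_i\one_{\{l\leq k_0\}}\leq\bar M_i(1,l)\leq\dots\leq\bar M_i(p,l).
\end{equation}
\end{defn}

This is the usual notion of a monotone process \cite{Liggett1985}. For $p=1$, it says that $\bar\rho_i$ and the recovery probability of $i$ sum to at most one. That is so whenever a continuous-time $SIS$ process is discretized with a short enough step.

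\begin{defn}[Balanced Costs]
The model is \emph{balanced} if, for every node $i$ and all $a,a'\in\In(i)$,
\begin{equation} \label{eq:B}
c_a(1-\beta_a)\beta_{a'}\leq c_{a'}\beta_a.
\end{equation}
\end{defn}

Balance holds if each node $i$ has a number $\kappa_i$ with $\kappa_i\beta_a\leq c_a\leq\kappa_i\beta_a/(1-\beta_a)$ on $\In(i)$. This covers identical contacts, and costs proportional to $\beta_a$ or to $-\log(1-\beta_a)$. The last case arises when $c_a$ counts encounters, each of which transmits independently with the same probability.

\begin{lem}[Risk per Unit Cost] \label{lem:ratio}
In a balanced model, $c(B)\rho(A)\leq c(A)\rho(B)$ whenever $B\subseteq A\subseteq\In(i)$.
\end{lem}
\begin{proof}
Let $D=A\setminus B$. Then $\rho(A)-\rho(B)\leq(1-\rho(B))\beta(D)$. By \eqref{eq:B},
\begin{align*}
&c(B)\big(\rho(A)-\rho(B)\big)\\
&\quad\leq\sum_{a\in B}\sum_{a'\in D}c_a(1-\beta_a)\beta_{a'}\prod_{a''\in B\setminus\{a\}}(1-\beta_{a''})\\
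&\quad\leq c(D)\sum_{a\in B}\beta_a\prod_{a''\in B\setminus\{a\}}(1-\beta_{a''})\leq c(D)\rho(B).
\end{align*}
The last sum is the probability that exactly one arc of $B$ fires. Adding $c(B)\rho(B)$ to both sides gives the claim.
\end{proof}

\subsection{The Rollout Problem as a Minimum Cut} \label{subsec:cut}

The following result needs neither condition, and allows zero costs and transmission probabilities. It strengthens the theorem of \cite{Watkins2018}, because cut functions are submodular.

\begin{prop}[Rollout by One Cut] \label{prop:cut}
On an undirected graph with edge costs $c_{ij}\geq0$, the objective \eqref{eq:rollout} is, up to an additive constant, an $s$--$t$ cut function on at most $n+2$ vertices and $m+n$ edges. Its capacities can be computed exactly in $O((n+m)p^6)$ arithmetic operations.
\end{prop}
\begin{proof}
Let $\tau_i$ be the number of times $t\geq1$ at which $i$ is infected under the rollout, when $\Pro=\emptyset$. These variables are independent. Put $y_i=\one_{\{i\notin\Pro\}}$. For general $\Pro$, node $i$ is infected exactly at times $1,\dots,y_i\tau_i$. Hence $Q=\sum_{\{i,j\}}c_{ij}\bE|y_i\tau_i-y_j\tau_j|$, where
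\begin{multline*}
|y_i\tau_i-y_j\tau_j|=y_i\tau_i+y_j\tau_j\\+\big(|y_i-y_j|-y_i-y_j\big)\min\{\tau_i,\tau_j\}.
\end{multline*}
So \eqref{eq:rollout} is an affine function of $y$ plus a nonnegative combination of the terms $|y_i-y_j|$. Each such term is an edge, and each linear term is an edge to one of the two terminals \cite{Picard1975}. Infected nodes have $y_i=1$ and are merged into a terminal.

Let $G_i$ be the restriction of $M_i$ to the infected compartments. Let $v_i$ be the row vector of probabilities that $X_i(1)$ is in each of them when $\Pro=\emptyset$. Summing tail probabilities gives $\bE\tau_i=v_i(I-G_i)^{-1}\mathbf 1$ and
\[
\bE\min\{\tau_i,\tau_j\}=(v_i\otimes v_j)(I-G_i\otimes G_j)^{-1}\mathbf 1 .
\]
These are linear systems of order at most $p^2$.
\end{proof}

\subsection{Submodularity at Every Horizon} \label{subsec:sub}

A transmission requires both an infected tail and an unprotected head. This conjunction prevents $h_x^W(\Pro)$ from being jointly submodular in the state and the action. We remove it by letting the controller choose a set $B\subseteq\Edges$ of \emph{open} arcs, which transmit whenever they fire, even if their tails are susceptible.

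Assume that the model is attractive. One step of \emph{noise} $\xi$ consists of $n$ independent \emph{cells}, one per node. The cell of $i$ records which arcs of $\In(i)$ fire, and a number $U_i$. This number is uniform on $(0,\bar\rho_i)$ if one of those arcs fires, and uniform on $(\bar\rho_i,1)$ otherwise. Unconditionally, $U_i$ is uniform on $(0,1)$. Put $\phi_i(0)=0$ and, for $k\geq1$,
\[
\phi_i(k)\triangleq\big|\{l\in\{1,\dots,p\}:U_i<\bar M_i(k,l)\}\big|.
\]
Then $\phi_i(k)$ has law $M_i(k,\cdot)$. By \eqref{eq:A}, the map $\phi_i$ is nondecreasing, and $\phi_i(k)\geq k_0$ for all $k\geq1$ whenever an arc of $\In(i)$ fires. Define
\begin{align*}
\Psi_i(x,B,\xi)&\triangleq\max\big\{\phi_i(x_i),\,k_0\one_{\{\text{an arc of }B\cap\In(i)\text{ fires}\}}\big\},\\
H_W(x,B)&\triangleq c(\partial x\setminus B)+\bE\,W(\Psi(x,B,\xi)).
\end{align*}
The coordinates of $\Psi$ are independent. If $x_i\geq1$, then $\Psi_i=\phi_i(x_i)$. If $x_i=0$, then $\Psi_i$ equals $k_0$ with probability $\rho(B\cap\In(i))$, and $0$ otherwise.

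\begin{lem}[Opening Arcs Is an Exact Relaxation] \label{lem:lift}
Let the model be attractive and balanced.

(a) Let $B(\Pro)$ be the set of arcs of $\partial x$ whose heads are not in $\Pro$. Then $h_x^W(\Pro)=H_W(x,B(\Pro))$ for every $W$.

(b) From $x$ and $B$ one can draw, in time $O(n+m)$, a random set $\Pro$ such that $\bE\,h_x^W(\Pro)\leq H_W(x,B)$ for every nondecreasing $W$.

In particular, $(TW)(x)=\min_BH_W(x,B)$ for every nondecreasing $W$.
\end{lem}
\begin{proof}
For (a), we have $c(\partial x\setminus B(\Pro))=\Cost(\Pro|x)$, and $\Psi(x,B(\Pro),\xi)$ has the law of $X^+$.

For (b), let $A_i=\In(i)\cap\partial x$ and $B_i=B\cap A_i$. Independently protect each susceptible $i$ with $A_i\neq\emptyset$ with probability $1-\rho(B_i)/\rho(A_i)$, and protect no other node. A susceptible node $i$ is then infected with probability $\rho(B_i)$. Thus $X^+$ has the law of $\Psi(x,B\cap\partial x,\xi)$, which is at most $\Psi(x,B,\xi)$. By Lemma~\ref{lem:ratio}, the expected cost of protecting $i$ is
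\[
c(A_i)\big(1-\rho(B_i)/\rho(A_i)\big)\leq c(A_i\setminus B_i).
\]
These bounds sum to at most $c(\partial x\setminus B)$.
\end{proof}

\begin{theorem}[Submodularity of the Exact Objective] \label{thm:sub}
(i) The operator $T$ maps $\Cone$ into $\Cone$ if and only if the model is attractive and balanced.

(ii) Suppose that the model is attractive and balanced, and that $q\in\Cone$. Then $V^*$ and every $V_k$ belong to $\Cone$. Moreover, at every state $x$, the objectives $h_x^{\gamma V^*}$ and $h_x^{\gamma V_k}$, $k\geq0$, are submodular set functions on $\Sus(x)$.
\end{theorem}
\begin{proof}
We treat the two directions of (i) separately.

\paragraph*{Sufficiency}
Let $W\in\Cone$. Each $\phi_i$ is a nondecreasing map of a chain, so for every $\xi$,
\[
\Psi(x\vee x',B\cup B',\xi)=\Psi(x,B,\xi)\vee\Psi(x',B',\xi).
\]
By Lemma~\ref{lem:closure}(a), $\bE\,W(\Psi)$ is nondecreasing and jointly submodular in $(x,B)$. The arc $a=(j,i)$ contributes $c_a\one_{\{x_j\geq1\}}(1-\one_{\{a\in B\}})$ to $c(\partial x\setminus B)$. This term is jointly submodular, and nondecreasing in $x$. Hence $H_W$ has both of these properties. Lemmas \ref{lem:lift} and \ref{lem:closure}(b) give $TW\in\Cone$.

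\paragraph*{Proof of (ii)}
By induction $V_k\in\Cone$, and so $V^*=\lim_kV_k\in\Cone$. The map $\Pro\mapsto B(\Pro)$ exchanges unions and intersections. Therefore $h_x^W(\Pro)=H_W(x,B(\Pro))$ is submodular for every $W\in\Cone$.

\paragraph*{Necessity of attractiveness}
Fix $i$ and $l\geq1$. Take $W(x)=\Delta\one_{\{x_i\geq l\}}\in\Cone$, where $\Delta>0$, and $\Delta\leq c(\In(i))$ if $\In(i)\neq\emptyset$. Let all nodes other than $i$ be infected. Protecting $i$ then gains nothing. So, as $x_i$ runs through $0,1,\dots,p$, the values of $TW$ are $\Delta$ times the successive terms of \eqref{eq:A}. If $TW$ is nondecreasing, \eqref{eq:A} holds.

\paragraph*{Necessity of balance}
Suppose that $a,a'\in\In(i)$ violate \eqref{eq:B}. Then $a\neq a'$, and there is a $\Delta$ with
\[
\frac{c_{a'}}{(1-\beta_a)\beta_{a'}}<\Delta<\frac{c_a}{\beta_a}.
\]
Take $W(x)=\Delta\one_{\{x_i\geq1\}}$. Let only the tail of $a$ be infected in $x$, and only the tail of $a'$ in $x'$. Then $TW(x)\leq\Delta\beta_a$, $TW(x')\leq c_{a'}$ and $TW(x\wedge x')=0$. However,
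\begin{align*}
TW(x\vee x')&=\min\{c_a+c_{a'},\ \Delta\beta_a+\Delta(1-\beta_a)\beta_{a'}\}\\
&>\Delta\beta_a+c_{a'}.
\end{align*}
So $TW$ is not submodular.
\end{proof}

\subsection{Efficiently Computing Near-Optimal Protections} \label{subsec:alg}

Theorem~\ref{thm:sub} does not by itself give an algorithm, since we cannot evaluate $V^*$. We therefore work directly with the open-arc formulation, under the following local bounds.

\begin{defn}[Bounded Models]
Let $K\geq2$. The model is \emph{$K$-bounded} if $q(x)=\sum_{i\in\Inf(x)}w_i$ with $1\leq w_i\leq K$, and the following holds at every node $i$. Each of $c(\Out(i))$, $\beta(\Out(i))$ and $\beta(\In(i))$ is at most $K$, and the mean time to reach compartment $0$ from any infected compartment is at most $K$. \oprocend
\end{defn}

No bound is placed on the degrees. The next lemma is the argument of \cite{Lincoln2006}, applied to our model.

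\begin{lem}[Truncating the Horizon] \label{lem:trunc}
In a $K$-bounded model, $V^*(x)\leq2K^2|\Inf(x)|\leq2K^2q(x)$, and
\[
V_k\geq\big(1-e^{-k/(2K^2)}\big)V^*.
\]
\end{lem}
\begin{proof}
If all susceptible nodes are always protected, each infected node costs at most $2K$ per step, for at most $K$ steps in expectation. This gives the first claim. If $V_k\geq\alpha V^*$ with $\alpha\in[0,1]$, then $\Cost\geq0$ gives
\begin{align*}
V_{k+1}&\geq q+\alpha T(\gamma V^*)=(1-\alpha)q+\alpha V^*\\
&\geq\big(\alpha+(1-\alpha)/(2K^2)\big)V^*.
\end{align*}
Starting from $\alpha=0$, each step thus multiplies $1-\alpha$ by $1-1/(2K^2)$.
\end{proof}

Let $N=m+np^2$ be the size of the model. Running times count arithmetic operations, comparisons and draws of uniform random numbers.

\begin{theorem}[Near-Optimal Feedback] \label{thm:alg}
Let the model be attractive, balanced and $K$-bounded, and let $\epsilon,\gamma\in(0,1]$. There is a randomized stationary controller whose expected cost from every state $x$ is at most $(1+\epsilon)V^*(x)$. Each of its decisions can be computed in expected time
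\[
2^{\poly(K/\epsilon)}\,N\log N,
\]
and also in time $(NK/\epsilon)^{O(K^2\log(K/\epsilon))}$. If $\gamma=1$, the controlled process satisfies
\[
\Pr(X(t)\neq0)\leq2K^2|\Inf(x)|\,e^{-t/(4K^2)}.
\]
\end{theorem}
\begin{proof}
Set
\begin{gather*}
\delta=\frac{\epsilon}{20K^2},\qquad L=1+\lceil2K^2\ln(1/\delta)\rceil,\\
\sigma=\frac\delta L,\qquad\eta=\frac{\delta\sigma}{2K},\qquad R=\Big\lceil\frac{3K^3L^2}{\delta^3}\Big\rceil.
\end{gather*}
Fix the current state $x$. Times $s$ and $t$ range over $0,\dots,L-1$, and $\xi_0,\dots,\xi_{L-1}$ are independent copies of the noise.

\paragraph*{Plans}
A \emph{plan} is a sequence of arc sets $B_t$, each a function of $\xi_0,\dots,\xi_{t-1}$ and of auxiliary randomness independent of the noise. It generates the states $z(0)=x$ and $z(t+1)=\Psi(z(t),B_t,\xi_t)$, and has cost
\[
\Phi(B)=\sum_t\gamma^t\big[q(z(t))+c(\partial z(t)\setminus B_t)\big].
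\]
By Theorem~\ref{thm:sub} and Lemma~\ref{lem:lift}, $V_{k+1}=q+\min_BH_{\gamma V_k}(\cdot,B)$. Backward induction therefore shows that every plan satisfies
\begin{equation} \label{eq:first}
\bE\,\Phi(B)\geq q(x)+\bE\,H_{\gamma V_{L-1}}(x,B_0).
\end{equation}
Choosing minimizers of the form $B(\Pro)$ gives a plan $B^*$ with $\bE\,\Phi(B^*)=V_L(x)$. This plan uses no auxiliary randomness, and opens only arcs whose tails are infected. Let $b^*_{a,t}=\one_{\{a\in B_t^*\}}$.

\paragraph*{A convex relaxation}
Let $\phi_{i,t}$ be the map $\phi_i$ given by $\xi_t$. Let $\iota_{i,t}$ be the indicator that $\phi_{i,t-1}\circ\dots\circ\phi_{i,0}(x_i)\geq1$. Let $D_{i,t}$ be the set of pairs $(a,s)$ such that $s<t$, the arc $a\in\In(i)$ fires at time $s$, and $\phi_{i,t-1}\circ\dots\circ\phi_{i,s+1}(k_0)\geq1$. Empty compositions are the identity. These objects depend only on $x_i$ and on the cells of $i$ before time $t$.

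The maps $\phi_{i,s}$ preserve maxima and fix $0$. Hence $z_i(t)\geq1$ if and only if $\iota_{i,t}=1$ or $a\in B_s$ for some $(a,s)\in D_{i,t}$. For an array $b=(b_{a,t})$ with entries in $[0,1]$, define
\begin{align*}
u_{i,t}&=\max\big(\{\iota_{i,t}\}\cup\{b_{a,s}:(a,s)\in D_{i,t}\}\big),\\
F(b)&=\sum_{t,j}\gamma^t\Big[w_ju_{j,t}+\!\sum_{a\in\Out(j)}\!c_a(u_{j,t}-b_{a,t}-\sigma)^+\Big].
\end{align*}
For each realization of the noise, $F$ is convex and $F(b^*)\leq\Phi(B^*)$. The margin $\sigma$ will let us bound the gradient by the cost itself, which is what makes the error relative.

To round $b$, draw $\theta$ uniformly from $[\delta,1)$ and put
\begin{equation} \label{eq:round}
B_t=\{a:b_{a,t}>\theta-(t+1)\sigma\}.
\end{equation}
If $z_j(t)\geq1$, then $0\leq\theta-t\sigma<u_{j,t}$. If also $a\in\Out(j)\setminus B_t$, then $b_{a,t}+\sigma\leq\theta-t\sigma<u_{j,t}$. The corresponding sets of values of $\theta$ have lengths at most $u_{j,t}$ and $(u_{j,t}-b_{a,t}-\sigma)^+$. Thus
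\begin{equation} \label{eq:roundcost}
\bE_\theta\,\Phi(B)\leq F(b)/(1-\delta).
\end{equation}

\paragraph*{A subgradient}
If $\iota_{i,s}=0$ and $D_{i,s}\neq\emptyset$, let $\ell_{i,s}$ be the first maximizer of $b$ on $D_{i,s}$ in a fixed order. Otherwise leave $\ell_{i,s}$ undefined. For $a=(j,i)$, put
\begin{align*}
g^-_{a,t}&=\gamma^tc_a\one_{\{u_{j,t}>b_{a,t}+\sigma\}},\\
g^+_{a,t}&=\sum_{s:\,\ell_{i,s}=(a,t)}\Big(\gamma^sw_i+\sum_{a'\in\Out(i)}g^-_{a',s}\Big).
\end{align*}
Replacing each maximum and each positive part in $F$ by its active linear piece gives an affine minorant which is tight at $b$. Its gradient is $g=g^+-g^-$, so $g$ is a subgradient. Since $\one_{\{u>\sigma\}}\leq u/\sigma$ and $w_j\geq1$,
\begin{equation} \label{eq:self}
\sum_{a,t}g^-_{a,t}\leq\frac K\sigma F(b).
\end{equation}

\paragraph*{The iterates}
We now run a stochastic subgradient method on the scenario tree, in the manner of \cite{Zhang2025,Cetin2025}. Its randomness is held in \emph{seeds}, defined by backward recursion on time. A seed $\omega_t$ has one independent entry for each arc $a=(j,i)$ and each index $r\in\{0,\dots,R-1\}$. This entry consists of an arc $a'$ and a continuation
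\[
(\xi'_t,\omega'_{t+1},\xi'_{t+1},\dots,\omega'_{L-1},\xi'_{L-1}),
\]
with all components independent. The arc $a'$ is drawn from $\Out(i)$ with probability proportional to its cost, and is omitted if $\Out(i)=\emptyset$. The noise $\xi'_t$ is conditioned on the firing of $a$. The later noises and seeds have their usual laws.

A \emph{scenario} is a sequence $\pi=(\omega_0,\xi_0,\dots,\omega_{L-1},\xi_{L-1})$. Expectations below refer to a scenario with independent components. We define $b^r(\pi)$ for all scenarios at once, starting from $b^0=0$. Given $(a,t,r)$ with $a=(j,i)$, form $\pi'$ from $\pi$ by replacing everything after $\omega_t$ with the continuation in entry $(a,r)$ of $\omega_t$. Put
\[
\hat g^{+}_{a,t}=\beta_a\!\sum_{s:\,\ell_{i,s}=(a,t)}\!\gamma^s\big(w_i+c(\Out(i))\one_{\{u_{i,s}>b_{a',s}+\sigma\}}\big),
\]
evaluated with the noise of $\pi'$ at the point $b^r(\pi')$. Let $g^r=g^{+,r}-g^{-,r}$ be the subgradient for the noise of $\pi$ at $b^r(\pi)$. Put $\hat g^r_{a,t}=\hat g^+_{a,t}-g^{-,r}_{a,t}$ and
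\[
\lambda_{a,t}=\gamma^t(c_a+2KL\beta_a),
\]
so that $|\hat g^r_{a,t}|\leq\lambda_{a,t}$. The update is
\begin{equation} \label{eq:update}
b^{r+1}_{a,t}(\pi)=\Pi_{[0,1]}\big(b^r_{a,t}(\pi)-\eta\,\hat g^r_{a,t}/\lambda_{a,t}\big),
\end{equation}
where $\Pi_{[0,1]}$ is the projection onto $[0,1]$.

Let $\mathcal H_{t,r}$ consist of $\xi_0,\dots,\xi_{t-1}$ and the entries of $\omega_0,\dots,\omega_t$ with index below $r$. By induction on $r$, the value $b^r_{a,t}$ is a function of $\mathcal H_{t,r}$. Indeed, \eqref{eq:update} reads in addition only one entry of $\omega_t$, and that entry has index $r$. In particular, rounding $b^r$ by \eqref{eq:round} gives a plan.

The part of $\pi$ after $\omega_t$ is independent of $\mathcal H_{t,r}$, and so is entry $(a,r)$ of $\omega_t$. The continuation in that entry has the law of that part, conditioned on $a$ firing at time $t$. The noise and $b^r$ are the same function of $\mathcal H_{t,r}$ and of the part after $\omega_t$ in both scenarios. Finally, $g^{+,r}_{a,t}=0$ unless $a$ fires at time $t$. Averaging also over $a'$, we obtain
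\begin{equation} \label{eq:unbiased}
\bE[\hat g^r_{a,t}\mid\mathcal H_{t,r}]=\bE[g^r_{a,t}\mid\mathcal H_{t,r}].
\end{equation}

\paragraph*{Relative error}
Fix $(a,t)$ and drop it from the notation. Sums over $r$ run from $0$ to $R-1$. As in \cite{Zinkevich2003}, the projection inequality gives
\[
2\eta\,\hat g^r(b^{r+1}-b^*)/\lambda\leq(b^r-b^*)^2-(b^{r+1}-b^*)^2.
\]
The right sides sum to at most $(b^*)^2=b^*$. Since $b^0=0$ and $b^R\geq0$, the total downward movement of the iterate is at most its total upward movement. An upward step is at most $\eta g^{-,r}/\lambda$. Therefore
\[
\sum_r\hat g^r(b^r-b^{r+1})\leq\lambda\sum_r|b^r-b^{r+1}|\leq2\eta\sum_rg^{-,r}.
\]
Together, these bounds give
\begin{equation} \label{eq:regret}
\sum_r\hat g^r(b^r-b^*)\leq\frac{\lambda b^*}{2\eta}+2\eta\sum_rg^{-,r}.
\end{equation}

We now sum over $(a,t)$. We have $\sum_{a\in\Out(j)}\lambda_{a,t}\leq3K^2L\gamma^t$, and $B^*$ opens only arcs with infected tails. So
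\[
\sum_{a,t}\lambda_{a,t}b^*_{a,t}\leq3K^2L\,\Phi(B^*).
\]
Both $b^r_{a,t}$ and $b^*_{a,t}$ are functions of $\mathcal H_{t,r}$. By \eqref{eq:unbiased}, we may thus replace $\hat g^r$ by $g^r$ in the expectation of \eqref{eq:regret}. Let $\bar F=R^{-1}\sum_r\bE F(b^r)$. Convexity and \eqref{eq:self} yield
\[
\bar F-V_L(x)\leq\frac{3K^2L}{2\eta R}V_L(x)+\frac{2\eta K}{\sigma}\bar F\leq\delta V_L(x)+\delta\bar F.
\]
Hence $\bar F\leq\frac{1+\delta}{1-\delta}V_L(x)$.

\paragraph*{The controller}
At each step, draw a fresh seed $\omega_0$, a uniform index $r<R$, and a threshold $\theta$. Compute the values $b^r_{a,0}$, which depend only on $\omega_0$ and $x$. Form $B_0$ by \eqref{eq:round}, and convert it to a set $\Pro$ by Lemma~\ref{lem:lift}(b). By \eqref{eq:first} and \eqref{eq:roundcost},
\[
q(x)+\bE\,h_x^{\gamma V_{L-1}}(\Pro)\leq\frac{1+\delta}{(1-\delta)^2}V_L(x).
\]
Lemma~\ref{lem:trunc} gives $V_{L-1}\geq(1-\delta)V^*$ and $V^*\leq2K^2q$. Also $V_L\leq V^*$, and $(1+\delta)/(1-\delta)^3\leq1+5\delta$ for $\delta\leq1/20$. It follows that
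\[
q(x)+\bE\,h_x^{\gamma V^*}(\Pro)\leq(1+5\delta)V^*(x)\leq V^*(x)+\tfrac\epsilon2q(x).
\]
Rearranging,
\begin{equation} \label{eq:drift}
(1-\tfrac\epsilon2)\,\bE[q(x)+\Cost(\Pro|x)]\leq V^*(x)-\gamma\,\bE V^*(X^+).
\end{equation}
Summing \eqref{eq:drift} along the controlled process, with weights $\gamma^t$, bounds the total cost by $V^*(x)/(1-\epsilon/2)\leq(1+\epsilon)V^*(x)$.

If $\gamma=1$, then \eqref{eq:drift} gives $\bE V^*(X^+)\leq(1-1/(4K^2))V^*(x)$. Since $V^*\geq1$ at nonzero states, Markov's inequality and Lemma~\ref{lem:trunc} give the extinction bound.

\paragraph*{Running time}
At most $(1+mR)^L$ seeds are nested in $\omega_0$, counting $\omega_0$ itself. Each determines the part of the scenario that precedes it. Tabulating all iterates at all of these seeds, in order of increasing $r$, gives the second time bound.

For the first bound, evaluate \eqref{eq:update} recursively, separately for each arc at time $0$. The seed $\omega_0$ is a finite collection of independent cells and arcs, each with an address of length $O(L)$ which determines its law. Generate each item when it is first read, and store it in a search tree shared by all calls.

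A call for $b^{r+1}_{a,t}(\pi)$, with $a=(j,i)$, reads $a'$ and the $2L$ cells of $i$ and $j$ in $\pi'$. As $\pi$ and $\pi'$ agree through $\omega_t$, it needs only values of $b^r(\pi')$. These are the values at $(a,t)$, at the $L$ pairs $(a',s)$, and at the pairs $(a'',s)$ such that $a''$ fires in one of the cells read for time $s$. If at most $\nu$ arcs fire in each of these cells, the call has at most $2L(1+\nu)$ children.

To count the calls, follow a path down from the root, choosing each child uniformly at random. Given $\omega_0$, the number of calls at depth $d$ is the expected product of the numbers of children along the first $d$ steps of this path \cite{Knuth1975}. The path reads at most $2LR$ distinct cells. Each new cell has an address determined by what came before, and is independent of it. Its number $\nu$ of firing arcs is at most one plus a sum of independent Bernoulli variables of total mean at most $K$. Thus $\bE e^\nu\leq e^{1+2K}$, conditionally on the past.

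The maximum $\nu_*$ along the path therefore satisfies $\bE e^{\nu_*}\leq2LRe^{1+2K}$. Using $(1+\nu_*)^R\leq R!\,e^{1+\nu_*}$, the expected number of calls is at most
\[
(R+1)(2L)^RR!\cdot2LRe^{2+2K}=2^{\poly(K/\epsilon)}.
\]

It remains to bound the work per call. Attractiveness and eventual recovery imply $\bar\rho_i<1$, so the prefix products of $1-\beta_a$ over $\In(i)$ are positive. Tabulate these products, the prefix sums of the costs, and the numbers $\bar M_i(k,l)$ in time $O(N)$. Binary search then draws the next firing arc of a cell, draws $a'$, or evaluates $\phi_i$, each in time $O(\log N)$. A call thus does $\poly(K/\epsilon)\log N$ work per child. Summing over the at most $m$ root calls proves the first bound.
\end{proof}

\begin{remark}[On Unbalanced Costs] \label{rem:arcs}
{\rm
Suppose that barriers may be bought for individual arcs entering susceptible nodes. In an attractive model, Lemma~\ref{lem:lift} then needs no balance: one buys barriers on those arcs of $\partial x\setminus B$ whose heads are susceptible. So Theorems \ref{thm:sub}(ii) and \ref{thm:alg} hold for arbitrary positive costs under this finer actuation, with sets of arcs as the actions and the other hypotheses unchanged. \oprocend}
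\end{remark}

\begin{remark}[Limits of the Result]
{\rm
The dependence on $K$ and $\epsilon$ in Theorem~\ref{thm:alg} is far too large for direct use, and we do not obtain a running time polynomial in $1/\epsilon$. Attractiveness also excludes compartments from which recovery is certain in one step, at any node with an incoming arc. It therefore excludes the bounded infection times used in the simulations of \cite{Watkins2018}. For those models, our only positive result is Proposition~\ref{prop:cut}. \oprocend}
\end{remark}

\subsection{Hardness without Either Condition} \label{subsec:hard}

We use the following result \cite{Alimonti2000}: for some constant $\epsilon_1>0$, it is $\mathcal{NP}$-hard to find an independent set of at least $1-\epsilon_1$ times the maximum size in a graph of maximum degree three.

\begin{theorem}[Both Conditions Are Needed] \label{thm:hard}
There are constants $K_0$ and $\epsilon_0>0$ for which the following holds unless $\mathcal{RP}=\mathcal{NP}$. No randomized controller with expected polynomial time per decision attains cost at most $(1+\epsilon_0)V^*$ on all $K_0$-bounded attractive models. The same is true of $K_0$-bounded balanced models. Both statements hold with $p=1$, $\gamma=1$, unit weights $w_i$, and directed networks of bounded degree.
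\end{theorem}
\begin{proof}
Let $G$ have $n_G$ vertices and maximum degree three. By a \emph{source} we mean a node with no incoming arc, which is infected at time $0$ and recovers in one step. All other nodes start susceptible. For each vertex $v$, create a node $v$, a source $s_v$, and an arc $(s_v,v)$ of cost $c_v$. For each edge $uv$, with its ends ordered arbitrarily, attach a gadget which receives arcs from $u$ and $v$ and sends none back.

Let $J$ be the set of vertices left unprotected at time $0$, and let $m(J)$ be the number of edges of $G$ inside $J$. For both gadgets below, the least expected cost given $J$ is
\begin{equation} \label{eq:gadget}
C_0+\sum_{v\notin J}c_v+\sum_{v\in J}\alpha_v+\chi\,m(J).
\end{equation}
Here $C_0=O(n_G)$, the constant $\chi>0$ is rational, and the numbers $\alpha_v\geq0$ come from a fixed finite set of rationals. None of them depends on the costs $c_v$.

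Set $c_v=\alpha_v+\chi$. The model is then $K_0$-bounded for an absolute constant $K_0$, and \eqref{eq:gadget} becomes $C_1-\chi(|J|-m(J))$ with $C_1=O(n_G)$. Deleting one end of each edge inside $J$ leaves an independent set of size at least $|J|-m(J)$. So the maximum of $|J|-m(J)$ is the independence number of $G$, which is at least $n_G/4$.

The first action of a $(1+\epsilon_0)$-optimal controller therefore gives an independent set whose expected deficit is $O(\epsilon_0)$ times the maximum size. For small $\epsilon_0$, Markov's inequality and the cited result give $\mathcal{NP}\subseteq\mathcal{BPP}$, and hence $\mathcal{RP}=\mathcal{NP}$. It remains to build the gadgets.

\paragraph*{An attractive gadget}
Let each arc $(s_v,v)$ fire with probability $\zeta\in(0,1/2]$, and let $v$ recover with probability $1-\zeta$. The gadget is one node $o$ with recovery probability $1/4$. The arcs $(u,o)$ and $(v,o)$ each fire with probability $1/2$, and cost $1/2$ and $3$ respectively. Condition \eqref{eq:A} holds at every node.

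From time $1$ on, the vertex nodes evolve without control, so each gadget is optimized separately. Let $f(y_u,y_v)$ be the least expected cost of infecting and protecting $o$, given the infection indicators of $u$ and $v$ at time $1$. Then $f(0,0)=0$.

With probability at least $1-2\zeta$, both $u$ and $v$ are susceptible from time $2$ on. In that case an infection of $o$ costs $4$ in expectation. In every case the remaining cost is bounded uniformly in $\zeta$. So, as $\zeta\to0$,
\begin{gather*}
f(1,0)\to\min\{\tfrac12,2\},\qquad f(0,1)\to\min\{3,2\},\\
f(1,1)\to\min\{\tfrac72,3\}.
\end{gather*}
Thus $f(1,1)-f(1,0)-f(0,1)\to1/2$. Fix a rational $\zeta$ for which this difference is positive. The values of $f$ are then rational constants, being optimal values of a fixed finite decision process with rational data. Each vertex of $J$ is infected at time $1$ independently with probability $\zeta$. This gives \eqref{eq:gadget}, with $\chi$ equal to $\zeta^2$ times the difference.

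\paragraph*{A balanced gadget}
Let all firing and recovery probabilities equal one, so that \eqref{eq:B} holds. The gadget has a source $s$ and nodes $o,r_1,\dots,r_4$. Its arcs each cost $8$, and form the paths
\[
u\to o,\quad s\to r_1\to r_2\to o,\quad v\to r_3\to r_4\to o.
\]
Suppose that no gadget node is protected. If $u\notin J$, then $o$ is infected only at time $3$. If $u\in J$ and $v\notin J$, it is infected only at time $2$. If $u,v\in J$, it is infected at times $2$ and $4$. The gadget therefore costs
\[
4+2\cdot\one_{\{v\in J\}}+\one_{\{u,v\in J\}}\leq7.
\]
Any protection that has an effect costs at least $8$, so none is worthwhile. This gives \eqref{eq:gadget} with $\chi=1$.
\end{proof}

\section{Two Examples} \label{sec:example}

Our assumptions allow strong epidemics on dense graphs. Take a standard $SIS$ process on any $d$-regular undirected graph with $d\geq2$. Let $\beta_a=1/d$, $c_a=\kappa/d$ and $w_i=1$, and let the recovery probability be $1/8$. Then $\bar\rho_i=1-(1-1/d)^d\leq3/4$, so the model is attractive. It is also balanced, and $K$-bounded with $K=\max\{8,\kappa\}$ for all $n$ and $d$. Its transmission rate is eight times the mean-field threshold.

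One step of rollout can be far from optimal under the same assumptions. Take the path $1\to2\to3$ with unit weights, $\gamma=1$, firing probabilities $1/2$, and arc costs $\kappa$ and $2\kappa$ in that order. Node $1$ starts infected and recovers in one step. The others start susceptible and recover with probability $1/2$. This model is attractive and balanced.

Consider one step of rollout with the policy that protects everyone, evaluated with the true stage cost. It values leaving node $2$ unprotected at $\frac12\cdot2(1+2\kappa)>\kappa$. It therefore protects node $2$, and incurs total cost $1+\kappa$. If no node is ever protected, node $2$ is infected for one step in expectation, and node $3$ for at most one. Hence $V^*\leq3$, and rollout loses a factor of at least $(1+\kappa)/3$. The controller of Theorem~\ref{thm:alg} loses at most $1+\epsilon$.

\section{Conclusions and Future Work} \label{sec:conclude}

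For attractive processes with balanced costs and a nondecreasing submodular infection cost, the submodularity found in \cite{Watkins2018} belongs to the optimal control problem itself. In $K$-bounded models, it leads to near-optimal feedback in nearly linear time for fixed $K$ and $\epsilon$. On directed networks, such a scheme is impossible if either condition is dropped, unless $\mathcal{RP}=\mathcal{NP}$.

The main open problem is to obtain a running time polynomial in $K$ and $1/\epsilon$. It would also be useful to know whether Theorem~\ref{thm:hard} holds on undirected networks, and what can be guaranteed when the state is only partly observed.

\begin{thebibliography}{99}

\bibitem{Nowzari2016} C.~Nowzari, V.~M. Preciado, and G.~J. Pappas, ``Analysis and control of epidemics: A survey of spreading processes on complex networks,'' \emph{IEEE Control Syst. Mag.}, vol.~36, no.~1, 2016.

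\bibitem{Drakopoulos2014} K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis, ``An efficient curing policy for epidemics on graphs,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~1, no.~2, 2014.

\bibitem{Scaman2016} K.~Scaman, A.~Kalogeratos, and N.~Vayatis, ``Suppressing epidemics in networks using priority planning,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~3, no.~4, 2016.

\bibitem{Yi2026} Y.~Yi, L.~Shan, S.~Wang, P.~E. Par\'e, and K.~H. Johansson, ``Efficient algorithms for dynamic curing and network design in SIS epidemic processes,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~13, 2026.

\bibitem{Babay2022} A.~Babay, M.~Dinitz, A.~Srinivasan, L.~Tsepenekas, and A.~Vullikanti, ``Controlling epidemic spread using probabilistic diffusion models on networks,'' arXiv:2202.08296, 2022.

\bibitem{Peron2018} M.~P\'eron, P.~L. Bartlett, K.~H. Becker, K.~Helmstedt, and I.~Chad\`es, ``Two approximate dynamic programming algorithms for managing complete SIS networks,'' in \emph{Proc. ACM COMPASS}, 2018.

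\bibitem{Watkins2018} N.~J. Watkins and G.~J. Pappas, ``Control of generalized discrete-time SIS epidemics via submodular function minimization,'' arXiv:1808.05239, 2018.

\bibitem{Kearns2002} M.~Kearns, Y.~Mansour, and A.~Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Machine Learning}, vol.~49, 2002.

\bibitem{Zhang2025} J.~Zhang and P.~Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' arXiv:2506.15392, 2025.

\bibitem{Cetin2025} S.~Cetin, Y.~Chen, and D.~A. Goldberg, ``Online stochastic packing and combinatorial allocation with general correlations,'' arXiv:2508.13458, 2025.

\bibitem{Liggett1985} T.~M. Liggett, \emph{Interacting Particle Systems}. Springer, 1985.

\bibitem{Koole2007} G.~Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Found. Trends Stoch. Syst.}, vol.~1, no.~1, 2007.

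\bibitem{Topkis1978} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, no.~2, 1978.

\bibitem{Lovasz1983} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{Lincoln2006} B.~Lincoln and A.~Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~8, 2006.

\bibitem{Anshelevich2009} E.~Anshelevich, D.~Chakrabarty, A.~Hate, and C.~Swamy, ``Approximation algorithms for the firefighter problem: Cuts over time and submodularity,'' in \emph{Proc. ISAAC}, 2009.

\bibitem{Bertsekas2012} D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control}, vol.~II, 4th~ed. Athena Scientific, 2012.

\bibitem{Picard1975} J.-C. Picard and H.~D. Ratliff, ``Minimum cuts and related problems,'' \emph{Networks}, vol.~5, 1975.

\bibitem{Zinkevich2003} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

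\bibitem{Knuth1975} D.~E. Knuth, ``Estimating the efficiency of backtrack programs,'' \emph{Math. Comp.}, vol.~29, 1975.

\bibitem{Alimonti2000} P.~Alimonti and V.~Kann, ``Some APX-completeness results for cubic graphs,'' \emph{Theoret. Comput. Sci.}, vol.~237, 2000.

\end{thebibliography}

\end{document}
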